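\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A sharp step size barrier for Hamiltonian networks based on symplectic Runge--Kutta integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hamiltonian network (HNet) fits a Hamiltonian so that one step of a chosen integrator reproduces observed data. A network target is a Hamiltonian for which the fit is exact on the whole data domain. Zhu, Jin and Tang showed that symplectic integrators have network targets as formal power series in the step size $h$. This paper determines how far in $h$ actual targets can be guaranteed, for $C^2$ networks whose stage equations are solved along a continuous nondegenerate branch. For smooth Hamiltonians with Hessian bounded by $L$, the best range for a symplectic partitioned Runge--Kutta method with $s$ stages is exactly $hL<s\pi$, in every dimension. The range is attained by $s$ equal midpoint steps and, on bounded domains, by midpoint compositions of arbitrarily high order. For $hL>s\pi$, one explicit Hamiltonian keeps the worst-case loss above a positive constant that is independent of the method and of the network. For the Kepler problem on its collision-free phase space, no such method has a target at any step size. Non-symplectic methods can avoid the barrier. On bounded domains, the classical fourth-order Runge--Kutta method has smooth targets at every step size in one degree of freedom, and an explicit method with $4d+2$ stages has them in $d$ degrees of freedom. These last targets need not be close to the true Hamiltonian.
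\end{abstract}

\section{Introduction}
Neural networks are now a common tool for recovering a dynamical system from snapshots of its trajectories. For conservative dynamics the unknown system is taken to be
\begin{equation}\label{eq:ham}
\dot y=J^{-1}\nabla H(y),\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix},\qquad y=(p,q)\in\R^{2d},
\end{equation}
and the data are pairs $(y,\phi_h(y))$, where $\phi_h$ is the exact flow. An HNet \cite{GDY,CZAB} replaces $H$ by a network $K$ and trains $K$ so that an integrator applied to it maps $y$ to $\phi_h(y)$.

Zhu, Jin and Tang \cite{ZJT} called a function with zero loss on all possible training data a \emph{network target}. They proved that the inverse modified equation of a symplectic integrator is Hamiltonian to all orders in $h$ (see also \cite{CHV}). They concluded that symplectic integrators provide network targets, while non-symplectic ones need not. Their analysis is formal and says nothing about the admissible size of $h$.

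Later work made parts of this picture rigorous for small steps. Truncation estimates for Runge--Kutta methods are given in \cite{ZJZT}. For the symplectic Euler method and the midpoint rule the target is a generating function of $\phi_h$, and its existence for sufficiently small $h$ is established in \cite{DM,OO,HMOV}. Obstructions are known for the explicit Euler method \cite{DM}, and for the leapfrog method when only the potential is learned \cite{JGZL}. The scalar linear test equation is treated in \cite{TMY}. We know of no earlier work that determines the range of steps for which targets exist, or that bounds the loss from below for all symplectic Runge--Kutta methods and unrestricted networks. The question matters because $h$ is usually fixed by the data, and only the integrator can be chosen.

We study the following class of integrators \cite[Chapter VI.4]{HLW}.
\begin{definition}\label{def:prk}
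A \emph{symplectic partitioned Runge--Kutta (PRK) method} with $s$ stages maps $y$ to $\bar y$ by
\begin{equation}\label{eq:prk}
Y_i=y+h\sum_{j=1}^s\begin{pmatrix}a_{ij}I_d&0\\0&\hat a_{ij}I_d\end{pmatrix}J^{-1}\nabla K(Y_j),\qquad
\bar y=y+h\sum_{i=1}^s b_iJ^{-1}\nabla K(Y_i),
\end{equation}
where the coefficients are real, $\sum_ib_i=1$ and $b_i\hat a_{ij}+b_ja_{ji}=b_ib_j$ for all $i,j$.
\end{definition}
The class contains the symplectic Euler method, the midpoint rule, the St\"ormer--Verlet method, the Gauss methods and the Lobatto IIIA--IIIB pairs. It is closed under composition, so several substeps count as one method with all their stages.

Our main result is that each stage accounts for a rotation of at most $\pi$. We attach to a symplectic map a real number, its \emph{twist} along a path, and prove that a method with $s$ stages produces twists smaller than $2ds\pi$, whatever the network. The only assumptions are that $K$ is $C^2$ and that the stage equations are solved along a continuous nondegenerate branch. We then prove that a larger twist cannot be reached by uniform approximation either, although the twist is defined through derivatives and the loss does not see them. For Hamiltonians with $\|H''\|\le L$ this gives the sharp threshold $hL=s\pi$. We also construct smooth targets on bounded domains, at every step size, for some explicit non-symplectic methods. Beyond the threshold, the comparison made in \cite{ZJT} can therefore be reversed.

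The tools come from symplectic topology. The twist is built from the usual rotation function on the symplectic group \cite{Ruelle,BG}. That the Morse index of a generating family measures the Maslov index is classical \cite{CZ,Viterbo}, as is the splitting of a flow into short generating steps \cite{Chaperon}. The generating function of a symplectic Runge--Kutta method is also known \cite[Chapter VI.5]{HLW}. Our approximation result is close in spirit to the $C^0$-rigidity of the Maslov class of closed Lagrangian submanifolds \cite{MO}. We need a quantitative statement on open domains, and give a finite-dimensional proof.

Section~\ref{sec:twist} defines the twist and proves the two general obstructions. Section~\ref{sec:thresholds} derives the sharp threshold, treats the pendulum and the Kepler problem, and constructs the non-symplectic targets. The final section sums up and lists the limits of the results.

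\section{Network targets and the twist of the flow}\label{sec:twist}
\subsection{Network targets}
The data domain $D\subset\R^{2d}$ is an open set on which $\phi_h$ is defined. A network is any $C^2$ function $K$ on an open set containing the stages. No bound is imposed on its size or on its derivatives.

\begin{definition}\label{def:target}
A \emph{regular branch} is a solution $(Y_1,\dots,Y_s)$ of the stage equations that depends continuously on $y\in D$, and at which the Jacobian of these equations with respect to the stages is invertible. It defines a $C^1$ map $\Psi:y\mapsto\bar y$, whose \emph{worst-case loss} is
\[
\mathcal L=\frac1h\sup_{y\in D}|\Psi(y)-\phi_h(y)|.
\]
We call $K$ a \emph{network target} on $D$ if it has a regular branch with $\mathcal L=0$.
\end{definition}
The number $\mathcal L$ is the supremum of the root-mean-square empirical loss over all training sets in $D$. Regularity is the usual condition under which an implicit method defines a differentiable map, and it is automatic for explicit methods. We do not assume that the branch is the only solution, or that it can be continued to $h=0$.

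It is convenient to work with a larger class of maps.
\begin{definition}
A \emph{scheme of size $N$} is a pair of real matrices $A\in\R^{N\times N}$ and $0\ne E\in\R^{N\times 2d}$ with $A-A^T=EJ^{-1}E^T$. Together with a $C^2$ \emph{potential} $U$ of $N$ variables it gives the equations
\begin{equation}\label{eq:scheme}
\xi=\nabla U(Y),\qquad Y=Ey+A\xi,\qquad \bar y=y+J^{-1}E^T\xi .
\end{equation}
A continuous solution $Y(y)$ is a regular branch if $I-AU''(Y(y))$ is invertible.
\end{definition}

\begin{example}\label{ex:prk}
In \eqref{eq:prk}, a stage with $b_j=0$ has $a_{ij}=\hat a_{ij}=0$ whenever $b_i\neq0$. It can be deleted without changing the map or its regularity. So let all $b_j\ne0$ and put
\[
U(Y)=h\sum_j b_jK(Y_j),\qquad E=(I_{2d},\dots,I_{2d})^T,\qquad A_{ij}=\frac1{b_j}\begin{pmatrix}0&-a_{ij}I_d\\ \hat a_{ij}I_d&0\end{pmatrix}.
\]
The symplecticity condition says $A_{ij}-A_{ji}^T=J^{-1}$. Hence a symplectic PRK method with $s$ stages is a scheme of size at most $2ds$.
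\end{example}

For the two one-stage methods used in \cite{ZJT}, the loss there is the residual of \eqref{eq:prk} at a stage point $Y(y)$ computed from $y$ and $\phi_h(y)$. If this residual vanishes on $D$, then differentiating $Y=y+A\nabla U(Y)$ gives $(I-AU'')Y'=I$. The branch is then regular, so the two notions of target agree.

\begin{example}\label{ex:mid}
The \emph{midpoint step} is the scheme $A=\frac12J^{-1}$, $E=I$. Let $g$ be a $C^1$ symplectic map of $\R^{2d}$ such that $m=\frac12(\id+g)$ is a diffeomorphism of $\R^{2d}$. The field $J(g-\id)\circ m^{-1}$ has Jacobian $2J(g'-I)(g'+I)^{-1}$. This matrix is symmetric, because $(g'+I)^TJ(g'-I)=Jg'-g'^TJ$ is. So the field is a gradient $\nabla U$. The stage equation for $U$ reads $m^{-1}(Y)=y$. It has the unique solution $Y=m(y)$, which is regular, and $\bar y=g(y)$.
\end{example}

Schemes can be composed and inverted. Applying $(A_1,E_1,U_1)$ and then $(A_2,E_2,U_2)$ is the scheme
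\begin{equation}\label{eq:comp}
A=\begin{pmatrix}A_1&0\\E_2J^{-1}E_1^T&A_2\end{pmatrix},\qquad E=\begin{pmatrix}E_1\\E_2\end{pmatrix},\qquad U(Y_1,Y_2)=U_1(Y_1)+U_2(Y_2).
\end{equation}
Since \eqref{eq:scheme} implies $Y=E\bar y+A^T\xi$, the passage from $\bar y$ back to $y$ is the scheme $(-A^T,E,-U)$. Both operations preserve regularity.

Finally, put $G=\frac12(A+A^T)=A-\frac12EJ^{-1}E^T$ and
\begin{equation}\label{eq:gen}
\mathcal F(m,Y,\xi)=U(Y)+\xi^T(Em-Y)+\tfrac12\xi^TG\xi ,\qquad m\in\R^{2d}.
\end{equation}
The equations $\partial_Y\mathcal F=0$, $\partial_\xi\mathcal F=0$ are equivalent to \eqref{eq:scheme} with $y=m-\frac12J^{-1}E^T\xi$ and $\bar y=m+\frac12J^{-1}E^T\xi$. Moreover $\partial_m\mathcal F=E^T\xi$. With $S=U''(Y)$, the Hessian of $\mathcal F$ is
\[
Q(S)=\begin{pmatrix}0&0&E^T\\0&S&-I\\E&-I&G\end{pmatrix}.
\]

\subsection{The twist}
Let $P=\frac1{\sqrt2}(I_d,-iI_d)^T$, so that
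\[
P^*P=I,\qquad J^{-1}P=iP,\qquad iPP^*=\tfrac i2I+\tfrac12J^{-1}.
\]
For a symplectic matrix $M$ put $\delta(M)=\det(P^*MP)$. The next lemma shows that $\delta(M)\neq0$. For a continuous path $M(t)$ of symplectic matrices, let $\Delta(M)$ be the change of a continuous argument of $\delta(M(t))$ along the path. It is invariant under homotopies with fixed endpoints. We write $R_\alpha=e^{\alpha J^{-1}}$.

\begin{lemma}\label{lem:delta}
For symplectic $M$ we have $\delta(M)\neq0$, $\delta(M^{-1})=\overline{\delta(M)}$ and $\delta(R_\alpha M)=\delta(MR_\alpha)=e^{id\alpha}\delta(M)$. For paths $M_1(t),M_2(t)$ starting at $I$,
\begin{equation}\label{eq:quasi}
|\Delta(M_1M_2)-\Delta(M_1)-\Delta(M_2)|\le d\pi/2 .
\end{equation}
\end{lemma}
\begin{proof}
These facts are standard. Put $M^+=P^*MP$ and $M^-=P^*M\bar P$. From $J^{-1}=i(PP^*-\bar PP^T)$ and symplecticity,
\[
M^+(M^+)^*-M^-(M^-)^*=I,\qquad (M^+)^*M^+-(\overline{M^-})^*\,\overline{M^-}=I .
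\]
So $M^+$ is invertible, and $(M^+)^{-1}M^-$ and $\overline{M^-}(M^+)^{-1}$ have norm less than $1$. The two identities for $\delta$ follow from $M^{-1}=J^{-1}M^TJ$ and $R_\alpha P=e^{i\alpha}P$. Lastly,
\[
(M_1M_2)^+=M_1^+\bigl(I+(M_1^+)^{-1}M_1^-\,\overline{M_2^-}(M_2^+)^{-1}\bigr)M_2^+ .
\]
The middle factor starts at $I$, and its $d$ eigenvalues stay in the right half-plane. This gives \eqref{eq:quasi}.
\end{proof}

\begin{definition}
The \emph{twist} of a $C^1$ symplectic map $\psi$ along a path $\gamma:[0,1]\to D$ is
\[
\tau(\psi,\gamma)=\Delta\bigl(u\mapsto\psi'(\gamma(u))^{-1}\psi'(\gamma(0))\bigr).
\]
\end{definition}
For a flow, the map $(t,u)\mapsto\phi_t'(\gamma(u))^{-1}\phi_t'(\gamma(0))$ equals $I$ when $t=0$ or $u=0$. Therefore
\begin{equation}\label{eq:flowtwist}
\tau(\phi_h,\gamma)=\Delta\bigl([0,h]\ni t\mapsto\phi_t'(\gamma(1))^{-1}\phi_t'(\gamma(0))\bigr).
\end{equation}
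The twist thus compares the rotation of the linearized flow along two trajectories.

We express the argument of $\delta$ as an average of Morse indices. Let $n_+$ and $n_-$ count the positive and negative eigenvalues of a real symmetric matrix.

\begin{lemma}\label{lem:mu}
On the set of pairs of real symmetric $n\times n$ matrices $Q,B$ with $B\geq0$ and $\det(Q-iB)\ne0$, the function
\[
\mu(Q,B)=\int_{-\infty}^{\infty}n_+(Q+tB)\,\frac{dt}{1+t^2}
\]
is continuous, and $\mu(Q,B)-n\pi$ is an argument of $\det(Q-iB)$.
\end{lemma}
\begin{proof}
The polynomial $\det(Q+tB)$ is not identically zero, so $Q+tB$ is invertible for all but finitely many $t$. Continuity follows by dominated convergence. If $B>0$, a real congruence reduces the pair to $B=I$, $Q=\diag(\lambda_j)$. Then $\mu=\sum_j(\frac\pi2+\arctan\lambda_j)$, while $\lambda_j-i$ has argument $\arctan\lambda_j-\frac\pi2$. The case $B\ge0$ follows by continuity.
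\end{proof}

From now on $B=\diag(2I_{2d},0,0)$, with blocks as in $Q(S)$, and we write $\mu(S)=\mu(Q(S),B)$. For $S=0$, the substitution $Y\mapsto Em-Y+\frac12G\xi$ shows that $n_+(Q(0)+tB)$ equals $N$ for $t<0$ and $N+2d$ for $t>0$. Hence
\begin{equation}\label{eq:mu0}
\mu(0)=\pi(N+d).
\end{equation}
Differentiating \eqref{eq:scheme} along a regular branch gives the Jacobian $\Psi'=M(S)$, where
\[
M(S)=I+J^{-1}E^TS(I-AS)^{-1}E,\qquad S=U''(Y).
\]

\begin{lemma}\label{lem:path}
Let $(A,E)$ have size $N$, and let $S_u$, $u\in[0,1]$, be a continuous path of symmetric matrices with $I-AS_u$ invertible. Then $M(S_u)$ is symplectic, and
\[
\Delta(M(S_u))=\mu(S_1)-\mu(S_0),\qquad |\Delta(M(S_u))|<N\pi .
\]
\end{lemma}
\begin{proof}
For two solutions of the linear equations $\xi=SY$, $Y=Ey+A\xi$, $\bar y=y+J^{-1}E^T\xi$, we have
\[
\bar y_1^TJ\bar y_2-y_1^TJy_2=Y_1^T\xi_2-\xi_1^TY_2+\xi_1^T(A-A^T-EJ^{-1}E^T)\xi_2=0 .
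\]
So $M(S)$ is symplectic. Put
\[
Z=A-iEPP^*E^T=G-\tfrac i2EE^T.
\]
Using $P^*J^{-1}=iP^*$ and $\det(I+X_1X_2)=\det(I+X_2X_1)$, we get
\[
\delta(M(S))=\det\bigl(I+iEPP^*E^TS(I-AS)^{-1}\bigr)=\frac{\det(I-ZS)}{\det(I-AS)} .
\]
Eliminating the first block of $Q(S)-iB$ gives
\[
\det(Q(S)-iB)=(-4)^d\det\begin{pmatrix}S&-I\\-I&Z\end{pmatrix}=(-4)^d(-1)^N\det(I-ZS).
\]
Thus $\delta(M(S_u))$ is $\det(Q(S_u)-iB)$ times a continuous, real, nonvanishing factor. The formula for $\Delta$ follows from Lemma~\ref{lem:mu}.

The matrix $Q(S_1)-Q(S_0)$ has rank at most $N$. So the integrands defining $\mu(S_1)$ and $\mu(S_0)$ differ by at most $N$, and $|\Delta|\le N\pi$.

Suppose that equality holds. Reversing the path if necessary, let $\Delta=N\pi$. Put $W=(I-ZS_1)^{-1}$. Since $WZ-Z^*W^*=W(Z-Z^*)W^*$,
\[
\frac{d}{d\eta}\Big|_{\eta=0}\arg\det\bigl(I-Z(S_1+\eta I)\bigr)=-\operatorname{Im}\tr(WZ)=\tfrac12\tr(WEE^TW^*)>0 .
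\]
Continuing the path to $S_1+\eta I$ with small $\eta>0$ would give $\Delta>N\pi$, which we have just excluded.
\end{proof}

\begin{theorem}\label{thm:twist}
Let $\Psi$ be the map defined on $D$ by a regular branch of a scheme of size $N$, with any $C^2$ potential. Then $|\tau(\Psi,\gamma)|<N\pi$ for every path $\gamma$ in $D$. In particular, if a symplectic PRK method with $s$ stages has a network target on $D$, then $|\tau(\phi_h,\gamma)|<2ds\pi$ for every such path.
\end{theorem}
\begin{proof}
Write $\Psi'(\gamma(u))=M(S_u)$. Let $\vartheta(u,v)$ be the continuous argument of $\delta(M(S_v)^{-1}M(S_u))$ on $[0,1]^2$ with $\vartheta(0,0)=0$. It vanishes on the diagonal, it is antisymmetric by Lemma~\ref{lem:delta}, and $\tau=\vartheta(0,1)$. So $\vartheta$ changes by $2\tau$ along the segment from $(1,0)$ to $(0,1)$.

The matrix $M(S_v)^{-1}M(S_u)$ is the Jacobian of the composition of $(A,E)$ and $(-A^T,E)$, taken at the Hessian $\diag(S_u,-S_v)$. This is a scheme of size $2N$, and it is regular at these Hessians. Lemma~\ref{lem:path} gives $2|\tau|<2N\pi$. The last claim follows from Example~\ref{ex:prk}.
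\end{proof}

The function $\vartheta$ also shows, for any $C^1$ symplectic map, that reversing a path changes the sign of the twist.

\subsection{A lower bound for the loss}
Theorem~\ref{thm:twist} excludes zero loss. It leaves open that the loss tends to zero along networks with exploding derivatives. We rule this out with the following known form of the saddle point theorem \cite{CZ,LS}.

\begin{lemma}\label{lem:saddle}
Let $F\in C^2(\R^n)$ be the sum of a nondegenerate quadratic form with $\nu$ negative squares and a function with bounded gradient. Then $F$ has a critical point at which $n_-(F'')\le\nu$.
\end{lemma}
We recall the reason. After a small generic linear function is added, all critical points are nondegenerate, and they lie in a fixed ball. The bounded orbits of the negative gradient flow have the Conley index of a $\nu$-sphere. The Morse inequalities give a critical point of index $\nu$. One then lets the linear function tend to zero.

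By an \emph{isotopy} we mean a family $\chi_t$, $t\in[0,1]$, of $C^1$ symplectic diffeomorphisms of $\R^{2d}$ with three properties: $\chi_0=\id$; all $\chi_t$ equal the identity outside one compact set; and $\chi_t(y)$ and $\chi_t'(y)$ are continuous in $(t,y)$. We put $\theta_\chi(y)=\Delta(t\mapsto\chi_t'(y))$, which is continuous in $y$.

\begin{lemma}\label{lem:c0}
For every isotopy $\chi$, point $x$ and $\eta>0$ there is $\varepsilon>0$ with the following property. If $\tilde\chi$ is an isotopy with $\sup|\tilde\chi_1-\chi_1|<\varepsilon$, then some point $y$ satisfies
\[
|y-x|<\eta,\qquad \theta_{\tilde\chi}(y)>\theta_\chi(x)-\eta .
\]
\end{lemma}
\begin{proof}
Translate so that $x=0$, and fix $\alpha\in(0,\pi)$ with $d\alpha<\eta/2$.

\emph{Step 1: generating families.} For large $k$, the maps $\tilde\chi_{jt/k}\circ\tilde\chi_{(j-1)t/k}^{-1}$, $1\le j\le k$, have Jacobians within $\frac12$ of $I$ for all $t$. By Example~\ref{ex:mid} they are midpoint steps, and their potentials have compactly supported gradients. By \eqref{eq:comp}, all the maps $\tilde\chi_t$ come from one scheme, of size $\tilde N=2dk$, with uniquely solvable stage equations. For fixed $y$, the Hessian of the potential at the stages is continuous in $t$ and vanishes at $t=0$. Let $\tilde{\mathcal F}$ be the function \eqref{eq:gen} for $t=1$, and let $\tilde Q_y$ be its Hessian at the solution belonging to $y$. Lemma~\ref{lem:path} and \eqref{eq:mu0} give
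\begin{equation}\label{eq:thetamu}
\theta_{\tilde\chi}(y)=\mu(\tilde Q_y,B)-\pi(\tilde N+d).
\end{equation}

Treat the family $\hat\chi_t=\chi_t\circ R_{-t\alpha}$ in the same way. The rotation is one additional midpoint step, numbered $0$, with potential $-\tan(t\alpha/2)|\hat Y_0|^2$. We obtain $\hat N$, $\hat{\mathcal F}$, $\hat Q_y$ and the analogue of \eqref{eq:thetamu}. By Lemma~\ref{lem:delta} and homotopy invariance,
\begin{equation}\label{eq:hat}
\theta_{\hat\chi}(y)=\theta_\chi(R_{-\alpha}y)-d\alpha .
\end{equation}

\emph{Step 2: a critical point.} Consider
\[
F(m,\tilde Y,\tilde\xi,\hat Y,\hat\xi)=\tilde{\mathcal F}(m,\tilde Y,\tilde\xi)-\hat{\mathcal F}(m,\hat Y,\hat\xi).
\]
It is a quadratic form plus a function with bounded gradient. In the quadratic form, linear substitutions for $\tilde Y$ and for $\hat Y_j$, $j\ge1$, absorb all terms containing $\tilde\xi$ or $\hat\xi_j$, $j\geq1$. The diagonal blocks of $\hat G$ vanish, so the form becomes
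\[
\tilde\xi^T\tilde Y+\sum_{j\ge1}\hat\xi_j^T\hat Y_j+\hat\xi_0^T(\hat Y_0-m)+\tan(\alpha/2)|\hat Y_0|^2 .
\]
This form is nondegenerate and has $\tilde N+\hat N$ negative squares. Lemma~\ref{lem:saddle} gives a critical point of $F$ with $n_-(F'')\le\tilde N+\hat N$.

At this point $\tilde E^T\tilde\xi=\hat E^T\hat\xi$. So both stage systems are solved with the same input $y$ and the same output, that is, $\tilde\chi_1(y)=\chi_1(R_{-\alpha}y)$. Consequently
\begin{equation}\label{eq:close}
2\sin(\alpha/2)\,|y|=|y-R_{-\alpha}y|\le\operatorname{Lip}(\chi_1^{-1})\,|\chi_1(y)-\tilde\chi_1(y)|\le\operatorname{Lip}(\chi_1^{-1})\,\varepsilon .
\end{equation}

\emph{Step 3: comparison of indices.} Take any $t\in\R$ for which $\tilde W=\tilde Q_y+tB$ and $\hat W=\hat Q_y+tB$ are invertible. This excludes finitely many values. Choose $\sigma>0$ so small that $n_+(\tilde W+\sigma I)=n_+(\tilde W)$ and $n_+(\hat W-\sigma I)=n_+(\hat W)$.

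Regard these matrices as quadratic forms on the space of all the variables of $F$. The terms $tB$ cancel, so $F''=\tilde W-\hat W$. The form $(\tilde W+\sigma I)-(\hat W-\sigma I)$ exceeds $F''$ by a positive definite form. It is therefore positive definite on a subspace of codimension $\tilde N+\hat N$. The form $\hat W-\sigma I$ does not involve the $2\tilde N$ variables $(\tilde Y,\tilde\xi)$, so it is nonnegative on a subspace of dimension $n_+(\hat W)+2\tilde N$. On the intersection of the two subspaces, $\tilde W+\sigma I$ is positive definite. Hence
\[
n_+(\tilde W)-\tilde N\ge n_+(\hat W)-\hat N .
\]
Integrate against $dt/(1+t^2)$ and use \eqref{eq:thetamu} and \eqref{eq:hat}. This gives
\[
\theta_{\tilde\chi}(y)\ge\theta_{\hat\chi}(y)=\theta_\chi(R_{-\alpha}y)-d\alpha .
\]
By \eqref{eq:close} and the continuity of $\theta_\chi$, the claim holds for an $\varepsilon$ that does not depend on $\tilde\chi$.
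\end{proof}

A network is controlled only on $D$, so the lemma cannot be applied to $\Psi$ itself. We apply it to a conjugate by $\Psi$ of a compactly supported map, a familiar device in $C^0$ symplectic topology.

\begin{theorem}\label{thm:floor}
Let $\phi:D\to\R^{2d}$ be a smooth symplectic embedding, and let $\gamma$ be a smooth path in $D$ with $|\tau(\phi,\gamma)|>N\pi$. Then there is $c>0$ such that
\[
\sup_{D}|\Psi-\phi|\ge c
\]
for every scheme of size at most $N$, every $C^2$ potential and every regular branch $\Psi$ on $D$.
\end{theorem}
\begin{proof}
Reversing $\gamma$ if necessary, let $\tau(\phi,\gamma)>N\pi$. Suppose that maps $\Psi_n$ of the stated kind converge uniformly to $\phi$.

Put $\zeta=\phi\circ\gamma$, and let $\beta$ be a cut-off function that equals $1$ near $0$ and has small support. Let $g_t$ be the flow of the time-dependent Hamiltonian
\[
\beta(z-\zeta(t))\,(z-\zeta(t))^TJ\dot\zeta(t).
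\]
It is supported in a compact set $\Sigma\subset\phi(D)$, and $g_t(z)=z+\zeta(t)-\zeta(0)$ for $z$ near $\zeta(0)$. Choose an open set $V\supset\Sigma$ with compact closure in $\phi(D)$.

We first invert $\Psi_n$ over $V$. The map $\Theta=\Psi_n\circ\phi^{-1}$ is symplectic, hence a local diffeomorphism. Take $n$ so large that $\sup|\Theta-\id|<\rho$, where $\rho$ is such that the closed balls $\overline{\mathcal B}(z,4\rho)$, $z\in V$, lie in $\phi(D)$. For $z\in V$, the set $\Theta^{-1}(\mathcal B(z,3\rho))$ lies in $\mathcal B(z,4\rho)$. So $\Theta$ maps it properly to $\mathcal B(z,3\rho)$ and is a covering of this ball. Each sheet contains exactly one preimage of $z$. All these preimages lie in the connected subset $\mathcal B(z,2\rho)$, so there is only one.

Thus $\Psi_n$ maps $D_n=\Psi_n^{-1}(V)$ diffeomorphically onto $V$. The inverses $\psi_n$ converge to $\phi^{-1}$ uniformly on $V$, and $D_n\supset\phi^{-1}(\Sigma)$ for large $n$. Define isotopies
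\[
\chi_t=\phi^{-1}\circ g_t\circ\phi\ \text{ on }D,\qquad \chi^n_t=\psi_n\circ g_t\circ\Psi_n\ \text{ on }D_n,
\]
both extended by the identity. Then $\chi^n_1\to\chi_1$ uniformly on $\R^{2d}$. Also $\chi_t(\gamma(0))=\gamma(t)$ and $\theta_\chi(\gamma(0))=\tau(\phi,\gamma)$.

Lemma~\ref{lem:c0} gives points $y_n\to\gamma(0)$ with $\theta_{\chi^n}(y_n)>N\pi$ for large $n$. Since $\Psi_n(y_n)\to\zeta(0)$, we have $g_t'(\Psi_n(y_n))=I$ for large $n$, and so
\[
(\chi_t^n)'(y_n)=\Psi_n'(\chi^n_t(y_n))^{-1}\Psi_n'(y_n).
\]
Hence $\theta_{\chi^n}(y_n)$ is the twist of $\Psi_n$ along the path $t\mapsto\chi_t^n(y_n)$. This contradicts Theorem~\ref{thm:twist}.
\end{proof}

\section{Step size thresholds}\label{sec:thresholds}
\subsection{Symplectic HNets}
\begin{theorem}\label{thm:main}
Let $d,s\ge1$ and $h,L>0$.
\begin{enumerate}[(a)]
\item Let $H\in C^\infty(\R^{2d})$ satisfy $\|H''\|\le L$, and let $hL<s\pi$. Then the method consisting of $s$ midpoint steps of size $h/s$ has a smooth network target on $\R^{2d}$.
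\item Under the same assumptions, if $s\ge3$, every composition of $s$ midpoint steps of nonzero sizes $b_1h,\dots,b_sh$ has a smooth network target on every bounded $D$.
\item The Hamiltonian
\[
H(p,q)=-L\sum_{j=1}^d(\cos p_j+\cos q_j)
\]
satisfies $\|H''\|\le L$. Let $D$ be a connected open set containing $0$ and $(\pi,\dots,\pi)$. If $hL\ge s\pi$, no symplectic PRK method with at most $s$ stages has a network target on $D$. If $hL>s\pi$, there is $c=c(d,s,h,L,D)>0$ such that $\mathcal L\ge c$ for all these methods, all $C^2$ networks and all regular branches.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We combine Example~\ref{ex:mid} with an angle estimate of the kind used in \cite{Yorke}. Put $k=h/s$ and $z(t)=\phi_t(y_1)-\phi_t(y_2)$ for $y_1\neq y_2$. Since $|\dot z|\le L|z|$, the angle between $z(0)$ and $z(k)$ is at most $kL<\pi$. Projecting onto their bisector gives
\[
|z(0)+z(k)|\ge\cos(kL/2)\,|z(0)|.
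\]
So $m=\frac12(\id+\phi_k)$ is injective and has invertible Jacobian and closed image. It is therefore a diffeomorphism of $\R^{2d}$. By Example~\ref{ex:mid}, $\phi_k$ is a midpoint step with a smooth potential $U$. The function $K=U/k$ is a target.

(b) We move the stages into disjoint regions. For a vector $w$, put $w_0=w_s=0$ and $w_j=4^jw$ for $0<j<s$. We aim at the intermediate values $y_j=\phi_{jk}(y)+w_j$, whose midpoints are
\[
Y_j=m(\phi_{(j-1)k}(y))+\bar w_j,\qquad \bar w_j=\tfrac12(w_{j-1}+w_j).
\]
The offsets $\bar w_j$ are $2w$, then $10\cdot4^{j-2}w$ for $1<j<s$, and finally $2\cdot4^{s-2}w$. They are distinct because $s\ge3$. For large $|w|$ the sets $Y_j(D)$ have disjoint compact closures. Near the $j$-th set define $K$ by
\[
hb_jK(Y)=U(Y-\bar w_j)+Y^TJ(w_j-w_{j-1}),
\]
and join the pieces with cut-off functions. Then $y_j-y_{j-1}=hb_jJ^{-1}\nabla K(Y_j)$ and $y_s=\phi_h(y)$. Every step is regular, as in (a).

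(c) Both points are equilibria, with Hessians $LI$ and $-LI$. The linearized flows there are $R_{Lt}$ and $R_{-Lt}$. By \eqref{eq:flowtwist}, the twist of $\phi_h$ along a smooth path from the first point to the second is $2dLh$. Apply Theorems~\ref{thm:twist} and~\ref{thm:floor} with $N=2ds$.
\end{proof}

Midpoint compositions exist with arbitrarily high order \cite{Yoshida}. By (b) and (c), each of them with $s\ge3$ stages has exactly the threshold $s\pi$ on bounded domains. For instance, the threshold of the fourth-order triple jump is $3\pi$. The targets built in (b) are not claimed to be close to $H$.

The strict inequality in the last claim of (c) is necessary. If $hL=s\pi$, applying (a) to $(1-\eta)H$ with $\eta\downarrow0$ makes the loss arbitrarily small.

The same criterion applies to the two model problems of \cite{ZJT}.

\subsubsection{Pendulum}
\begin{corollary}
Let $H=\frac12p^2-\cos q$, and let $D$ be a connected open set containing $(0,0)$ and $(0,\pi)$. For $h<s\pi$, the method of $s$ equal midpoint steps has a network target on $D$. For $h\ge2s\pi$, no symplectic PRK method with $s$ stages has one. For $h>2s\pi$, the worst-case loss of these methods has a positive lower bound independent of the method and the network.
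\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:main}(a) with $L=1$. The linearized flow is $R_t$ at $(0,0)$. At $(0,\pi)$ it is $\exp\left(t\begin{pmatrix}0&1\\1&0\end{pmatrix}\right)$, for which $\delta=\cosh t>0$. By \eqref{eq:flowtwist} and Lemma~\ref{lem:delta} the twist equals $h$. Apply Theorems~\ref{thm:twist} and~\ref{thm:floor} with $N=2s$.
\end{proof}

\subsubsection{Kepler problem}
Here the barrier is met at arbitrarily small steps. Let $H=\frac12|p|^2-1/|q|$ with $p,q\in\R^2$. For $r\ge0$, let $D_r$ be the open set of initial values whose trajectory stays in $|q|>r$ for $0\le t\le h$.

\begin{corollary}
Let $r>0$. If $hr^{-3/2}>(4s+6)\pi$, then the worst-case loss on $D_r$ has a positive lower bound, uniform over all symplectic PRK methods with $s$ stages and all networks. Conversely, there is an absolute constant $C$ such that $s$ equal midpoint steps have a network target on $D_r$ whenever $s>Chr^{-3/2}$. In particular, no symplectic PRK method has a network target on $D_0$, for any $h>0$.
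\end{corollary}
\begin{proof}
Consider a circular orbit of radius $a$, with angular momentum $\ell=\sqrt a$ and frequency $\omega=a^{-3/2}$. Its points are equilibria of $H-\omega\ell$. The flow of $H$ is the flow of $H-\omega\ell$ followed by a simultaneous rotation of $p$ and $q$. Multiplication by such a rotation does not change $\delta$.

Use canonical polar coordinates, with radial momentum $p_\rho$, $\rho=|q|-a$ and $\lambda=\ell-\sqrt a$. The quadratic part of $H-\omega\ell$ is
\[
\frac12p_\rho^2+\frac{\omega^2}2\Bigl(\rho-\frac{2\lambda}{a\omega}\Bigr)^2-\frac{3\lambda^2}{2a^2}.
\]
A linear symplectic change of variables turns it into $\frac\omega2(p_1^2+q_1^2)-\frac3{2a^2}p_2^2$. The flow of this form has
\[
\delta=e^{i\omega t}\Bigl(1-\frac{3it}{2a^2}\Bigr),
\]
so its $\Delta$ over $[0,h]$ is within $\pi/2$ of $\omega h$.

Conjugation by a fixed symplectic matrix changes $\Delta$ by at most $d\pi=2\pi$. To see this, join the matrix to $I$ by a path, and use homotopy invariance and \eqref{eq:quasi} twice. Hence, along the circular orbit,
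\[
|\Delta(t\mapsto\phi_t')-\omega h|\le5\pi/2 .
\]
Let $\gamma$ run through circular orbits from radius $a_0>r$ to radius $a_1>a_0$. By \eqref{eq:flowtwist} and \eqref{eq:quasi},
\[
\tau(\phi_h,\gamma)\ge h\bigl(a_0^{-3/2}-a_1^{-3/2}\bigr)-6\pi .
\]
This exceeds $4s\pi$ when $a_0$ is close to $r$ and $a_1$ is large. Theorem~\ref{thm:floor} with $N=4s$ gives the lower bound. Since $D_r\subset D_0$ for all $r>0$, the last claim follows.

For the converse, fix a smooth function $V_0$ on $\R^2$ that equals $-1/|q|$ for $|q|\ge1$, and let $\|V_0''\|\le C_0^2$. Replacing the potential by $r^{-1}V_0(q/r)$ does not change $\phi_h$ on $D_r$. Put $L=C_0r^{-3/2}$. In the symplectic variables $(p/\sqrt L,\sqrt L\,q)$, the new Hamiltonian has Hessian bounded by $L$. The midpoint rule commutes with this change of variables, so Theorem~\ref{thm:main}(a) applies when $s>hL/\pi$.
\end{proof}

\subsection{Non-symplectic HNets}
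We now show that no barrier of this kind holds for Runge--Kutta methods in general. Write $X=hJ^{-1}\nabla K$. The classical fourth-order method (RK4) is
\begin{gather*}
k_j=X(Y_j),\qquad Y_1=y,\quad Y_2=y+\tfrac12k_1,\quad Y_3=y+\tfrac12k_2,\quad Y_4=y+k_3,\\
\bar y=y+\tfrac16(k_1+2k_2+2k_3+k_4).
\end{gather*}
For general $d$ we use the following consistent explicit method with $4d+2$ stages, where $1\le j\le2d$:
\begin{equation}\label{eq:expl}
\begin{gathered}
k_0=X(y),\qquad k_j=X(y+jk_0),\\
l_0=X(y-k_0),\qquad l_j=X\bigl(y+(2d+j)k_0+k_j\bigr),\\
\bar y=y+\frac{l_0+l_1+\dots+l_{2d}}{2d+1}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:rk4}
Let $h>0$, let $D\subset\R^{2d}$ be bounded and open, and let $\phi$ be any smooth map from a neighbourhood of $\overline D$ to $\R^{2d}$.
\begin{enumerate}[(a)]
\item If $d=1$, there is $K\in C_c^\infty(\R^2)$ for which one RK4 step equals $\phi$ on $D$.
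\item For any $d$, there is $K\in C_c^\infty(\R^{2d})$ for which one step of \eqref{eq:expl} equals $\phi$ on $D$.
\end{enumerate}
In particular, these methods have smooth network targets on $D$ at every step size for which $\phi_h$ is defined on $\overline D$.
\end{theorem}
\begin{proof}
Let $F$ be a smooth map on $\R^{2d}$ that equals $\phi-\id$ near $\overline D$.

(a) Identify $(p,q)$ with $p+iq$, so that $J^{-1}$ is multiplication by $i$. Let $\Omega\supset\overline D$ be an open disc. For real $2\times2$ matrices define the symmetric bilinear form
\[
\langle C_1,C_2\rangle=\det(C_1+C_2)-\det C_1-\det C_2 .
\]
It satisfies $\langle C,I\rangle=\tr C$ and $\langle C,C\rangle=2\det C$. It is multiplied by $|c|^2$ when both arguments are multiplied by $c\in\mathbb C$. If $Y$ is a smooth embedding of $\Omega$ and $k$ is a smooth map, then $k\circ Y^{-1}$ has divergence $\langle k',Y'\rangle/\det Y'$. Since $Y(\Omega)$ is simply connected, this field is Hamiltonian if
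\begin{equation}\label{eq:div}
\langle k',Y'\rangle=0 .
\end{equation}

For a large number $\lambda$ and a function $u$ to be determined, put $c=1+\lambda-i$ and
\[
\begin{array}{ll}
Y_1=y,& k_1=2i\lambda y,\\
Y_2=(1+i\lambda)y,& k_2=-2iY_2=2(\lambda-i)y,\\
Y_3=cy,& k_3=ic\nabla u,\\
Y_4=y+ic\nabla u,\qquad& k_4=6F-k_1-2k_2-2k_3 .
\end{array}
\]
These maps satisfy the linear relations of RK4 with $\bar y=y+F$. The first three pairs satisfy \eqref{eq:div} for every $u$. With $\epsilon=1/\lambda$, the fourth pair is
\begin{align*}
\epsilon Y_4&=\epsilon y+i(1+\epsilon-i\epsilon)\nabla u,\\
\epsilon k_4&=6\epsilon F-(4+2i-4i\epsilon)y-2i(1+\epsilon-i\epsilon)\nabla u .
\end{align*}
The remaining condition is $\mathcal N(\epsilon,u):=\langle\epsilon k_4',\epsilon Y_4'\rangle=0$. Here $\mathcal N$ is a polynomial in $\epsilon$ and $u''$ with smooth coefficients, and
\[
\mathcal N(0,u)=-2\tr u''-4\det u'' .
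\]
This vanishes at $u_0=-\frac12|y|^2$, and its linearization there is $v\mapsto2\tr v''$, twice the Laplacian. The Laplacian is an isomorphism from the functions in $C^{2,1/2}(\overline\Omega)$ with zero boundary values onto $C^{0,1/2}(\overline\Omega)$ \cite[Theorem 6.14]{GT}. The implicit function theorem gives, for small $\epsilon>0$, a solution $u$ that is close to $u_0$ in $C^{2,1/2}$. The equation is elliptic at $u$, so $u$ is smooth in $\Omega$ \cite[Lemma 17.16]{GT}. The map $\epsilon Y_4$ is $C^1$-close to $-iy$ on the disc, hence an embedding.

It remains to separate the four regions. Add constants $v_j$ to $k_j$, with $v_4=-v_1-2v_2-2v_3$. This changes neither $\bar y$ nor \eqref{eq:div}, and it translates $Y_2,Y_3,Y_4$ by the arbitrary vectors $v_1/2$, $v_2/2$, $v_3$. Choose them so that the four sets $Y_j(\Omega)$ are disjoint. On each set take a Hamiltonian of $h^{-1}k_j\circ Y_j^{-1}$. Multiply it by a cut-off function equal to $1$ near $Y_j(\overline D)$, and let $K$ be the sum.

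(b) Let $e_1,\dots,e_{2d}$ be the standard basis, and put $T_0=I$ and $T_j=I+J^{-1}e_je_j^T$. Since $e_j^TJ^{-1}e_j=0$, we have $T_j^{-T}=I-e_j(J^{-1}e_j)^T$. By integrating along lines, choose smooth functions $u_j$ with
\[
(J^{-1}e_j)^T\nabla u_j=-e_j^TJF,\qquad 1\le j\le 2d,
\]
and put $u_0=-\sum_{j\geq1}u_j$. Then $\sum_{j=0}^{2d}T_j^{-T}\nabla u_j=JF$.

For a vector $v$ of large norm, the sets $\overline D$, $\overline D-v$, $\overline D+jv$ and $T_j\overline D+(2d+j)v$ are pairwise disjoint. For $y$ near $\overline D$ and $1\le j\le 2d$, prescribe
\begin{align*}
hK(y)&=y^TJv,& hK(y+jv)&=\tfrac12(e_j^Ty)^2,\\
hK(y-v)&=(2d+1)u_0(y),& hK(T_jy+(2d+j)v)&=(2d+1)u_j(y),
\end{align*}
and join the pieces with cut-off functions. For $y\in D$ we get $k_0=v$ and $y+k_j=T_jy$. We also get $l_j=(2d+1)J^{-1}T_j^{-T}\nabla u_j(y)$ for $0\le j\le2d$. Therefore $\bar y=y+F(y)$.
\end{proof}

For the pendulum on a bounded connected domain containing $(0,0)$ and $(0,\pi)$, and for $h>8\pi$, the four stages of RK4 thus reach zero loss. Every symplectic PRK method with four stages keeps a positive worst-case loss on the same domain. The RK4 target uses values of $K$ far from the data and is not an approximation of $H$. So the existence of a network target does not by itself imply a small target error, that is, a small difference between the target and $H$.

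\section{Conclusion}
The formal network targets of symplectic HNets can be turned into actual ones only over a limited range of steps. A symplectic PRK method with $s$ stages produces twists below $2ds\pi$. If the data have a larger twist, the worst-case loss has a positive lower bound that no increase in network size removes. For Hamiltonians with $\|H''\|\le L$, the resulting threshold $hL=s\pi$ is sharp in every dimension. Some explicit non-symplectic methods, including RK4 in one degree of freedom, have no threshold on bounded domains.

The lower bounds assume a regular branch and concern the worst case over training sets. They make no statement about the mean-square loss under a fixed distribution. The constant in Theorem~\ref{thm:floor} is not explicit. Theorem~\ref{thm:main}(c) limits every method, but we have shown that the limit is reached only for the midpoint compositions in (a) and (b). For the pendulum, our necessary and sufficient conditions differ by a factor of two.

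\end{document}
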